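\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\quad{\it Proof.\,}}{\hfill$\blacksquare$\par}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Nearly Lossless Decoupling of Block-Diagonal Lyapunov Inequalities on Planar and Minor-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known sufficient condition for a Lyapunov inequality to have a block-diagonal solution consists of linear matrix inequalities (LMIs) on pairs of subsystems. We extend this condition to clusters of subsystems and prove a converse for networks whose graph is planar or, more generally, excludes a fixed minor. Suppose that such a network has $n$ subsystems and admits a block-diagonal Lyapunov matrix after its couplings are multiplied by $1+\varepsilon$, where $0<\varepsilon\le1$. Then the same matrix is certified for the original network by $O(n/\sqrt\varepsilon)$ LMIs on clusters of $O(1/\sqrt\varepsilon)$ subsystems. The constants depend only on the excluded minor. Among tests that split the Lyapunov inequality into semidefinite terms on clusters, this cluster size is optimal up to a constant factor, already for planar networks of scalar subsystems. Examples compare the new test with the pairwise ones.
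\end{abstract}

\section{Introduction}
Block-diagonal Lyapunov matrices allow a large network to be analysed in terms of its subsystems. For scalar subsystems, a negative diagonal and strict scaled diagonal dominance guarantee that such a matrix exists~\cite{HS}. Sootla, Zheng and Papachristodoulou~\cite{SZP17} extended this fact to partitioned matrices. Their main theorem derives block-diagonal stability from small LMIs, one for each subsystem and one for each link. They later obtained a sharper comparison test, which certifies the same LMIs, and treated Riccati inequalities~\cite{SZP20}. That paper leaves open how far such sufficient conditions are from being necessary.

Two kinds of decomposition are available at present. The first keeps the LMIs small and is conservative. Its most general pairwise form uses block factor-width-two matrices~\cite{ZSP}, and larger supports lead to matrices of higher factor width~\cite{Boman}. The error bounds in~\cite{ZSP,BDMS} deteriorate as the number of blocks grows, and using all supports of size $s$ takes $\binom ns$ constraints. Better bounds are known for graphs that are close to chordal~\cite{BS,Shu}. The second kind is chordal decomposition~\cite{Agler,ZMP}. It is exact, but its LMIs grow with the treewidth, and on a square grid they involve more than $\sqrt n$ subsystems.

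In this paper, we show that on planar and minor-free networks one can have both small LMIs and little conservatism. For such a network we select $O(sn)$ clusters of at most $s$ subsystems. The resulting test accepts every solution of the LMIs in~\cite{SZP17}, and it is necessary for block-diagonal stability up to a factor $1+O(s^{-2})$ in the coupling strength. This factor is independent of $n$, the block sizes, the node degrees and the conditioning of the data. On square grids it is at most $\sec(\pi/(s+1))$. We also prove that no choice of clusters improves the order $s^{-2}$ on planar networks.

Sufficiency is elementary, so our contribution is the converse and its optimality. The proof of the converse combines Baker's layering technique~\cite{Baker} with the quadratic partition of unity known as IMS localisation~\cite{CFKS}, and with the graph structure theory of~\cite{RS16,DMW}. Reductions along clique sums and dominating nodes, similar to ours, appear in a dual setting in~\cite{BS}.

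Section~\ref{s:prel} recalls the pairwise LMIs and the graph theory that we need. We introduce the cluster LMIs in Subsection~\ref{ss:def}, prove the converse in Subsection~\ref{ss:main} and discuss optimality in Subsection~\ref{ss:lim}. Section~\ref{s:ex} contains examples and Section~\ref{s:con} concludes. The lower bound is proved in the Appendix.

\emph{Notation.} All matrices are real, and $M^\ast$ is the transpose of $M$. We write $M\succeq0$ (respectively, $M\succ0$) for symmetric positive semidefinite (respectively, definite) matrices. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. Graphs are finite and undirected unless stated otherwise.

\section{Preliminaries and Problem Formulation}\label{s:prel}
Let $\alpha=\{k_1,\dots,k_n\}$. A matrix $M$ is \emph{$\alpha$-partitioned} if it is divided into blocks $M_{ij}\in\R^{k_i\times k_j}$, and \emph{$\alpha$-diagonal} if moreover $M_{ij}=0$ for $i\ne j$. The drift matrix of $\dot x=Ax$ is \emph{$\alpha$-diagonally stable} if some $\alpha$-diagonal $P=\diag\{P_1,\dots,P_n\}\succ0$ satisfies
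\begin{equation}\label{eq:lyap}
\cL_P(A):=-(PA+A^\ast P)\succ0.
\end{equation}
After its slack variables are eliminated, the main theorem of~\cite{SZP17} states that~\eqref{eq:lyap} follows from
\begin{equation}\label{eq:pair}
\begin{gathered}
P_iA_{ii}+A_{ii}^\ast P_i+\sum_{j\ne i}(W_{ij}+V_{ji})\prec0,\\
\begin{pmatrix}W_{ij}&-P_iA_{ij}\\-A_{ij}^\ast P_i&V_{ij}\end{pmatrix}\succeq0\quad(i\ne j).
\end{gathered}
\end{equation}

We measure conservatism by the coupling strength. Let $M(\theta)$ be obtained from $M$ by multiplying all off-diagonal blocks by $\theta$. Thus $M(0)$ is the $\alpha$-diagonal part of $M$, and $\cL_P(A(\theta))=\cL_P(A)(\theta)$ for $\alpha$-diagonal $P$. For $0\le\theta\le1$ the matrix $M(\theta)=\theta M+(1-\theta)M(0)$ is positive (semi)definite whenever $M$ is. Hence weakening all couplings by a common factor preserves $\alpha$-diagonal stability. We seek small LMIs that imply~\eqref{eq:lyap} and are feasible whenever $A(\kappa)$ is $\alpha$-diagonally stable, with $\kappa\ge1$ close to one.

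Let $G$ be a graph on the nodes $1,\dots,n$. We call $M$ \emph{$G$-sparse} if $M_{ij}=0$ for all distinct non-adjacent $i,j$. We say that $M$ is \emph{supported on} a set of nodes $C$ if $M_{ij}=0$ unless $i,j\in C$.

A \emph{tree decomposition} of $G$ is a family of node sets $B_t$, called bags, indexed by the vertices of a tree. Every edge must lie in a bag, and the bags containing any given node must form a non-empty subtree. The \emph{treewidth} is the least possible value of $\max_t|B_t|-1$. We use two standard facts. Every clique lies in a bag. By repeatedly merging a bag into a neighbouring bag that contains it, we can \emph{reduce} the decomposition to one with at most $n$ bags.

\begin{prop}[\cite{Agler}]\label{p:chordal}
Let $(B_t)$ be a tree decomposition of $G$. Every $G$-sparse $Q\succeq0$ is a sum of matrices $Q^t\succeq0$, with $Q^t$ supported on $B_t$.
\end{prop}

This is the chordal decomposition theorem for the graph in which every bag is made a clique. Its block form is stated in~\cite{ZSP}.

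A \emph{layering} of $G$ is an integer function $\lambda$ on the nodes such that $|\lambda(i)-\lambda(j)|\le1$ on every edge. Its level sets are called layers. The graph has \emph{layered treewidth} at most $\ell$ if it has a layering and a tree decomposition in which each bag contains at most $\ell$ nodes of each layer~\cite{DMW}. The \emph{torso} of a bag $B_t$ is the graph on $B_t$ in which two nodes are adjacent if they are adjacent in $G$ or both lie in some $B_{t'}$ with $t'\ne t$.

\begin{defn}
Let $a\ge0$ and $\ell\ge1$ be integers. A graph is \emph{$(a,\ell)$-layered} if it has a tree decomposition in which every torso has layered treewidth at most $\ell$ after at most $a$ of its nodes are deleted.
\end{defn}

A graph of layered treewidth at most $\ell$ is $(0,\ell)$-layered, as a single bag shows. Recall that a \emph{minor} of $G$ is obtained by deleting nodes and edges and contracting edges.

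\begin{prop}\label{p:graphs}
i) Planar graphs have layered treewidth at most $3$~\cite[Theorem~12]{DMW}.

ii) For every graph $\Gamma$ there are $a$ and $\ell$ such that all graphs without a $\Gamma$ minor are $(a,\ell)$-layered (\cite{RS16} and~\cite[Section~5]{DMW}; see also~\cite[Theorem~5.15]{Dvorak}).
\end{prop}

\section{Cluster Generalisations of Diagonal Dominance}
\subsection{Cluster LMIs and their Properties}\label{ss:def}
Let $\cC$ be a family of node sets, which we call \emph{clusters}. Let $\cK(\cC)$ be the convex cone of all sums $\sum_{C\in\cC}Z^C$, where $Z^C\succeq0$ is supported on $C$.

\begin{defn}
An $\alpha$-diagonal $P\succ0$ \emph{solves the cluster LMIs} for $A$ and $\cC$ if there are $Z^C\succeq0$, supported on $C\in\cC$, such that
\begin{subequations}\label{eq:cl}
\begin{gather}
P_iA_{ii}+A_{ii}^\ast P_i+\sum_{C\ni i}Z^C_{ii}\prec0,\label{eq:cla}\\
P_iA_{ij}+A_{ji}^\ast P_j+\sum_{C\ni i,j}Z^C_{ij}=0\quad(i\ne j).\label{eq:clb}
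\end{gather}
\end{subequations}
\end{defn}

The constraint $Z^C\succeq0$ has order $\sum_{i\in C}k_i$. As in~\eqref{eq:pair}, the constraints are small but share variables. Conditions~\eqref{eq:cl} say that $\cL_P(A)$ is the sum of an element of $\cK(\cC)$ and an $\alpha$-diagonal positive definite matrix.

\begin{prop}\label{p:suff}
Every solution $P$ of~\eqref{eq:cl} satisfies~\eqref{eq:lyap}. If $A$ is $G$-sparse and every edge of $G$ lies in a cluster, then every solution $P\succ0$ of~\eqref{eq:pair} solves~\eqref{eq:cl}.
\end{prop}
\begin{pf}
The first claim holds because the elements of $\cK(\cC)$ are positive semidefinite. For the second, assign each edge $\{i,j\}$ to a cluster $C$ containing it, and add to $Z^C$ the two positive semidefinite matrices in~\eqref{eq:pair} indexed by $(i,j)$ and $(j,i)$. This gives~\eqref{eq:clb}. Inequality~\eqref{eq:cla} follows from~\eqref{eq:pair} by dropping the terms $W_{ij}+V_{ji}\succeq0$ of non-adjacent pairs.
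\end{pf}

The same argument shows that~\eqref{eq:cl} holds whenever $\cL_P(A)$ lies in the interior of the block factor-width-two cone of~\cite{ZSP}.

\subsection{Recovering $\alpha$-diagonal Lyapunov Matrices}\label{ss:main}
Fix integers $\ell\ge1$ and $r\ge2$, and put
\begin{equation}\label{eq:kappa}
\kappa=1+\ell\Bigl(\sec\frac{\pi}{r+1}-1\Bigr)\le1+\frac{\pi^2\ell}{(r+1)^2}.
\end{equation}
The bound uses $\sec x-1\le x^2$ on $[0,\pi/3]$. We first prove two auxiliary results.

\begin{prop}\label{p:layer}
Let $G$ have $n$ nodes and layered treewidth at most $\ell$. There is a family $\cC$ of at most $rn$ clusters, each with at most $\ell r$ nodes, such that every node and every edge lies in a cluster, and $Q(1/\kappa)\in\cK(\cC)$ for every $\alpha$ and every $G$-sparse $Q\succeq0$.
\end{prop}
\begin{pf}
Take a layering $\lambda$ and bags $B_t$ that witness the layered treewidth. For each integer $p$ define the window
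\[
\Omega_p=\{i:\ 1\le\lambda(i)-p\le r\}.
\]
The sets $B_t\cap\Omega_p$ form a tree decomposition of the subgraph induced by $\Omega_p$, and have at most $\ell r$ nodes. Reduce this decomposition for every non-empty window, and let $\cC$ consist of all the remaining bags. Each node lies in $r$ windows, so $|\cC|\le\sum_p|\Omega_p|=rn$. Every set $B_t\cap\Omega_p$ lies in a cluster. Since $r\ge2$, so does every node and every edge.

Write $Q=D+E_0+E_1$. Here $D=Q(0)$, the matrix $E_0$ holds the off-diagonal blocks within layers, and $E_1$ holds the blocks between consecutive layers. Put $c=\cos(\pi/(r+1))$ and
\[
f(j)=\sqrt{\frac2{r+1}}\,\sin\frac{\pi j}{r+1}\quad(1\le j\le r),
\]
with $f(j)=0$ for all other integers. We have $\sum_jf(j)^2=1$, and $f(j-1)+f(j+1)=2cf(j)$ for $1\le j\le r$. Hence $\sum_jf(j)f(j+1)=c$.

Let $F_p$ be the $\alpha$-diagonal matrix with blocks $f(\lambda(i)-p)I_{k_i}$. The matrix $F_pQF_p$ is positive semidefinite, $G$-sparse and supported on $\Omega_p$. It belongs to $\cK(\cC)$ by Proposition~\ref{p:chordal}. Therefore
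\begin{equation}\label{eq:win}
D+E_0+cE_1=\sum_pF_pQF_p\in\cK(\cC).
\end{equation}

It remains to give $E_0$ the same coefficient as $E_1$. Apply Proposition~\ref{p:chordal} to the principal submatrix of $Q$ on each layer. This writes $D+E_0$ as a sum of matrices $Z\succeq0$, each supported on at most $\ell$ nodes of some cluster. For such a $Z$ and any vector $x$ with blocks $x_i$, the triangle and Cauchy--Schwarz inequalities give
\[
x^\ast Zx\le\Bigl(\sum_i\sqrt{x_i^\ast Z_{ii}x_i}\Bigr)^2\le\ell\,x^\ast Z(0)x.
\]
Thus $\ell Z(0)-Z\in\cK(\cC)$. Summing over all these $Z$, we obtain
\begin{equation}\label{eq:in}
(\ell-1)D-E_0\in\cK(\cC).
\end{equation}
Now add $1-c$ times~\eqref{eq:in} to~\eqref{eq:win}. Since $1+(1-c)(\ell-1)=c\kappa$, the result is
\[
c\kappa D+c(E_0+E_1)=c\kappa\,Q(1/\kappa).
\]
As $c\kappa>0$, the claim follows.
\end{pf}

The next result shows that a few nodes with arbitrary connections enlarge the clusters but cause no further loss.

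\begin{prop}\label{p:apex}
Let $M\succeq0$, let $S$ be a set of nodes, and let $M'$ be the principal submatrix of $M$ on the other nodes. If $M'\in\cK(\cC)$ for a non-empty family $\cC$, then $M\in\cK(\{C\cup S:C\in\cC\})$.
\end{prop}
\begin{pf}
Order the nodes so that $S$ comes last. By the generalised Schur complement, there are matrices $K$ and $\Sigma\succeq0$ such that
\[
M=\begin{pmatrix}I\\K^\ast\end{pmatrix}M'\begin{pmatrix}I&K\end{pmatrix}+\begin{pmatrix}0&0\\0&\Sigma\end{pmatrix}.
\]
Substitute $M'=\sum_CZ^C$. The term arising from $Z^C$ is positive semidefinite and supported on $C\cup S$. The last term is supported on $S$ and can be added to any of the others.
\end{pf}

We can now state our main result.

\begin{thm}\label{t:main}
Let $G$ be an $(a,\ell)$-layered graph with $n$ nodes, let $r\ge2$, and let $\kappa$ be given by~\eqref{eq:kappa}. There is a family $\cC$ of at most $(a+2\ell+1)rn$ clusters, each with at most $a+\ell r$ nodes, with the following properties. For every partition $\alpha$, every $G$-sparse $A$ and every $\alpha$-diagonal $P\succ0$:

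i) if $P$ solves~\eqref{eq:pair}, then $P$ solves~\eqref{eq:cl};

ii) if $P$ solves~\eqref{eq:cl}, then $PA+A^\ast P\prec0$;

iii) if $PA(\kappa)+A(\kappa)^\ast P\prec0$, then $P$ solves~\eqref{eq:cl}.

\noindent If $G$ has layered treewidth at most $\ell$, then $rn$ clusters of at most $\ell r$ nodes suffice.
\end{thm}
\begin{pf}
Take a tree decomposition $(B_t)$ showing that $G$ is $(a,\ell)$-layered. Reducing it only removes bags and torso edges, so we may assume that it has at most $n$ bags, all non-empty. Let $S_t$ be the set deleted from the torso of $B_t$. Apply Proposition~\ref{p:layer} to the rest of this torso and add $S_t$ to each resulting cluster. If $S_t=B_t$, use the single cluster $B_t$ instead. Let $\cC$ collect these clusters over all $t$.

There are at most $r\sum_t|B_t|$ clusters. The bags containing a given node form a subtree, so
\[
\sum_t|B_t|=n+\sum_{tt'}|B_t\cap B_{t'}|,
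\]
where the last sum runs over the edges of the tree. Each $B_t\cap B_{t'}$ is a clique in the torso of $B_t$. Its part outside $S_t$ lies in two consecutive layers and in one bag of the layered decomposition of that torso minus $S_t$. Hence $|B_t\cap B_{t'}|\le a+2\ell$, which gives the stated number of clusters.

Every edge of $G$ is an edge of some torso, and so lies in a cluster. Proposition~\ref{p:suff} now gives i) and ii).

To prove iii), choose $\delta>0$ such that
\[
Q=\cL_P(A(\kappa))-\delta I\succeq0.
\]
This matrix is $G$-sparse. Write $Q=\sum_tQ^t$ as in Proposition~\ref{p:chordal}. If distinct $i,j\in B_t$ are not adjacent in the torso, then no other bag contains both, so $Q^t_{ij}=Q_{ij}=0$. Thus $Q^t$ is sparse with respect to its torso.

Proposition~\ref{p:layer} therefore decomposes the principal submatrix of $Q^t(1/\kappa)$ on $B_t\setminus S_t$. Since $Q^t(1/\kappa)\succeq0$, Proposition~\ref{p:apex} gives $Q^t(1/\kappa)\in\cK(\cC)$. If $S_t=B_t$, this inclusion is immediate. Summing over $t$, we get
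\[
\cL_P(A)-\delta I=Q(1/\kappa)\in\cK(\cC),
\]
so $P$ solves~\eqref{eq:cl}. For the last statement, use a single bag and $S_t=\emptyset$.
\end{pf}

For $0<\varepsilon\le1$, the choice $r=\lceil\pi\sqrt{\ell/\varepsilon}\,\rceil$ gives $\kappa\le1+\varepsilon$. Together with Proposition~\ref{p:graphs}, this yields the bounds stated in the abstract. Since~\eqref{eq:lyap} is strict, every $\alpha$-diagonally stable matrix has a positive coupling margin $\varepsilon$. On $(a,\ell)$-layered graphs, this margin alone bounds the cluster size needed to certify it.

\begin{rem}
Let $R,U\succeq0$ be $\alpha$-diagonal. Statements ii) and iii) also hold for the Riccati inequality $PA+A^\ast P+PRP+U\prec0$, provided that $P_iR_{ii}P_i+U_{ii}$ is added to the left side of~\eqref{eq:cla}. The new terms affect only diagonal blocks, so the proof is unchanged. A Schur complement makes the modified constraint linear again.
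\end{rem}

\begin{rem}
Only the strongly connected components of the directed graph of $A$ need to be $(a,\ell)$-layered, if every link between components is given its own two-node cluster. Indeed, suppose that~\eqref{eq:cl} holds on each component, with the left side of~\eqref{eq:cla} at most $-\delta I$. Number the components so that $A_{ij}\ne0$ implies $\gamma(i)\le\gamma(j)$, where $\gamma(i)$ is the component of $i$. Multiply the solution on component $\gamma$ by $\tau^\gamma$. For each link with $\gamma(i)<\gamma(j)$, take
\[
Z^{\{i,j\}}=\begin{pmatrix}\frac\delta n\tau^{\gamma(i)}I&-\tau^{\gamma(i)}P_iA_{ij}\\-\tau^{\gamma(i)}A_{ij}^\ast P_i&\frac\delta n\tau^{\gamma(j)}I\end{pmatrix}.
\]
These matrices are positive semidefinite for large $\tau$. Each node meets fewer than $n$ of them, so the rescaled $P$ solves~\eqref{eq:cl} for $A$.
\end{rem}

\subsection{Limits of Decoupled Stability Tests}\label{ss:lim}
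We now allow any number of clusters, chosen with knowledge of $A$. Call a symmetric matrix $X$ \emph{$s$-locally positive} if its principal submatrix on every set of at most $s$ nodes is positive semidefinite. Such matrices are the usual dual certificates for factor width~\cite{BDMS}. When $A$ is symmetric, a single one rules out every $P$.

\begin{prop}\label{p:wit}
Let $A$ be symmetric, let $X$ be $s$-locally positive, and let $\tr(AX)>0$. Then~\eqref{eq:cl} is infeasible for every family of clusters with at most $s$ nodes each.
\end{prop}
\begin{pf}
Suppose that $P$ is a solution, and put $X_t=e^{-tP}Xe^{-tP}$. Since $P$ is $\alpha$-diagonal, $X_t$ is $s$-locally positive. By~\eqref{eq:cl}, $\cL_P(A)$ is a sum of positive semidefinite matrices, each supported on at most $s$ nodes. Hence
\[
\tfrac{d}{dt}\tr(AX_t)=\tr(\cL_P(A)X_t)\ge0.
\]
As $X_t\to0$ when $t\to\infty$, we get $\tr(AX)\le0$, a contradiction.
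\end{pf}

\begin{thm}\label{t:low}
There is an absolute constant $c_0>0$ with the following property. For every $s\ge2$ there are a planar graph $G$ and a symmetric $G$-sparse matrix $A$ with scalar blocks such that $A(1+c_0/s^2)$ is diagonally stable, while~\eqref{eq:cl} is infeasible for every family of clusters with at most $s$ nodes each.
\end{thm}

The proof is in the Appendix. The two theorems determine the order of the loss on every class of graphs $\cG$ that is closed under minors. Let $\kappa_s(\cG)$ be the infimum of those $\theta\ge1$ with the following property: for all $G\in\cG$, all $\alpha$ and all $G$-sparse $A$ such that $A(\theta)$ is $\alpha$-diagonally stable, \eqref{eq:cl} is feasible with clusters of at most $s$ nodes.

\begin{cor}
Let $\cG$ be closed under minors.

i) If $\cG$ omits a planar graph, then $\kappa_s(\cG)=1$ for all large $s$.

ii) If $\cG$ contains all planar graphs but not all graphs, then $\kappa_s(\cG)=1+\Theta(s^{-2})$ as $s\to\infty$.

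iii) If $\cG$ contains all graphs, then $\kappa_s(\cG)=\infty$ for all $s\ge2$.
\end{cor}
\begin{pf}
In case i) the treewidth is bounded~\cite{RS5}, and we apply Proposition~\ref{p:chordal} to $\cL_P(A)-\delta I$ with small $\delta>0$. In case ii), take $a,\ell$ from Proposition~\ref{p:graphs} and let $s\ge a+2\ell$. Theorem~\ref{t:low} and Theorem~\ref{t:main} with $r=\lfloor(s-a)/\ell\rfloor$ give
\[
\frac{c_0}{s^2}\le\kappa_s(\cG)-1\le\frac{\pi^2\ell^3}{(s-a)^2}.
\]
Case iii) follows from Example~3 below.
\end{pf}

Cases i) and iii) are consequences of known results. Case ii) is the new one.

\section{Examples}\label{s:ex}
\emph{Example 1.} Consider the square grid with nodes $(p,q)$. Use the layering $\lambda=p+q$ and the path of bags $B_t=\{(p,q):p-q\in\{t,t+1\}\}$. Since $p+q$ and $p-q$ have the same parity, each bag contains at most one node of each layer. Thus $\ell=1$. For arbitrary blocks $A_{ij}$ on the grid, at most $sn$ clusters of at most $s$ nodes lose at most the factor $\sec(\pi/(s+1))$. If we add $a$ hubs connected to all the nodes, the same factor is attained with clusters of at most $s+a$ nodes.

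\emph{Example 2.} Let $T$ be the adjacency matrix of a path on $m\ge2$ nodes, let $\mu=\|T\|_2$, and let $\Lambda=\diag\{1,-1,1,\dots\}$. On the $m\times m$ grid take scalar blocks and
\[
A=-I+tE,\quad E=T\otimes I+\Lambda\otimes T,\quad t\ge0.
\]
Since $T\Lambda=-\Lambda T$, we have $E^2=T^2\otimes I+I\otimes T^2$. The grid is bipartite, so the largest eigenvalue of $E$ is $\|E\|_2=\sqrt2\mu$. Hence $A$ is diagonally stable exactly when $t<t_\star=1/(\sqrt2\mu)$.

Let $\nu$ be the unit Perron vector of the grid, whose eigenvalue is $2\mu$. Put $X_{ii}=\nu_i^2$ and $X_{ij}=E_{ij}\nu_i\nu_j$ for $i\ne j$. This matrix is $2$-locally positive, and $\tr(AX)=2\mu t-1$. By Proposition~\ref{p:wit}, the pairwise tests of~\cite{SZP17,SZP20,ZSP} for this partition all fail when $t>t_\star/\sqrt2\approx0.71\,t_\star$.

By Example~1, clusters of $4$, $8$ and $22$ nodes succeed up to $0.80\,t_\star$, $0.93\,t_\star$ and $0.99\,t_\star$, respectively, for every $m$. A chordal decomposition of the grid needs a cluster of at least $m+1$ nodes.

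\emph{Example 3.} A standard example (cf.~\cite{BDMS}) shows that the converse needs some restriction on the graph. Let $J$ be the $n\times n$ matrix of ones, and put
\[
A=-I-t(J-I),\qquad X=I-\frac{J-I}{s-1}.
\]
The matrix $A(\theta)$ is negative definite for $0\le\theta t<1$. The matrix $X$ is $s$-locally positive, and $\tr(AX)>0$ for $t>(s-1)/(n-1)$. On the complete graph, clusters of $s$ nodes therefore lose at least the factor $(n-1)/(s-1)$. In particular, pairwise tests lose at least a factor of $3$ on the planar graph $K_4$.

\section{Conclusion}\label{s:con}
We extended the pairwise LMIs of~\cite{SZP17} to a test on $O(sn)$ clusters of at most $s$ subsystems. On networks that exclude a fixed minor, the test is necessary for block-diagonal stability up to a factor $1+O(s^{-2})$ in the couplings, and this order is optimal already on planar networks. The lower bound concerns sums of semidefinite terms supported on clusters. It does not cover arbitrary lifted semidefinite formulations. Its constant is very small, and we have not determined the best one.

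\section*{Appendix}
\emph{Proof of Theorem~\ref{t:low}.} We couple $m$ horizontal and $m$ vertical wires through a matrix whose small submatrices have small norm. Random matrices serve a related purpose in~\cite{BDMS}. To keep the graph planar, we use a real-valued version of the exclusive-or crossover for planar circuits~\cite{McColl}.

\emph{Step 1: the coupling matrix.} Let $m=10^7s$. We claim that some $H\in\R^{m\times m}$ satisfies
\begin{equation}\label{eq:H}
\|H\|_2\le3\sqrt m,\quad\|H\|_F^2\ge\frac{m^2}2,\quad\|H'\|_2\le\frac{\sqrt m}{90}
\end{equation}
for all its $s\times s$ submatrices $H'$.

Take independent standard Gaussian entries. The norm of such a $d\times d$ matrix exceeds $2\sqrt d+t$ with probability at most $e^{-t^2/2}$~\cite[Theorem~II.13]{DS}. So the first condition fails with probability at most $e^{-m/2}$. The second fails with probability at most $8/m^2$, by Chebyshev's inequality. Since $2\sqrt s\le\sqrt m/180$, the third fails with probability at most
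\[
\binom ms^2e^{-m/64800}\le(10^7e)^{2s}e^{-154s}\le e^{-119s}.
\]
These probabilities add up to less than one, which proves the claim.

\emph{Step 2: the planar network.} Consider an $m\times m$ array of square cells. Place a scalar variable $z_{pq}$ at the centre of cell $(p,q)$. Place $x_{p,q-1}$ and $x_{pq}$ at the midpoints of its left and right sides, and $y_{p-1,q}$ and $y_{pq}$ at the midpoints of its top and bottom sides. Let $v=(x,y,z)$ collect all the variables, and define
\begin{align*}
g(v)&=\sum_{p,q=1}^m\bigl[(z_{pq}-x_{pq}-y_{pq})^2\\
&\qquad\quad+(z_{pq}-x_{p,q-1}-y_{pq})^2\\
&\qquad\quad+(z_{pq}-x_{pq}-y_{p-1,q})^2\bigr],\\
h(v)&=\sum_{p,q=1}^mH_{pq}x_{pq}y_{pq}.
\end{align*}
Let $Q$ be the symmetric matrix with
\[
v^\ast Qv=12m^2g(v)+2|v|^2-\tfrac{\sqrt m}3h(v).
\]
Each off-diagonal entry of $Q$ joins the centre of a cell to the midpoint of one of its sides, or joins the midpoints of two adjacent sides of a cell. These segments do not cross, so $Q$ is $G$-sparse for a planar graph $G$.

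\emph{Step 3: $Q$ is positive definite.} For $1\le i,j\le m$ define vectors in $\R^m$ by
\begin{align*}
(\xi_0)_p&=x_{p0},&(\xi_j)_p&=x_{pj}-x_{p,j-1},\\
(\eta_0)_q&=y_{0q},&(\eta_i)_q&=y_{iq}-y_{i-1,q}.
\end{align*}
Let $e_0,e_1,e_2$ be the three linear forms squared in cell $(p,q)$. Then $e_1-e_0=(\xi_q)_p$ and $e_2-e_0=(\eta_p)_q$. Since $(e_1-e_0)^2+(e_2-e_0)^2\le3(e_0^2+e_1^2+e_2^2)$, we get
\begin{equation}\label{eq:grad}
\sum_{j=1}^m|\xi_j|^2+\sum_{i=1}^m|\eta_i|^2\le3g(v).
\end{equation}
Substituting $x_{pq}=\sum_{j=0}^q(\xi_j)_p$ and $y_{pq}=\sum_{i=0}^p(\eta_i)_q$ gives
\[
h(v)=\sum_{i,j=0}^m\ \sum_{p\ge i,\ q\ge j}H_{pq}(\xi_j)_p(\eta_i)_q.
\]
Each inner sum is the bilinear form of a submatrix of $H$, so its modulus is at most $\|H\|_2|\xi_j||\eta_i|$. Hence $|h(v)|\le3\sqrt m\,\sigma_x\sigma_y$, where $\sigma_x=\sum_{j=0}^m|\xi_j|$ and $\sigma_y=\sum_{i=0}^m|\eta_i|$.

For some $q$, the vector $(x_{pq})_{p=1}^m$ has norm at most $|x|/\sqrt m$. Therefore $|\xi_0|\le|x|/\sqrt m+\sum_{j=1}^m|\xi_j|$, and
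\[
\sigma_x^2\le\Bigl(\frac{|x|}{\sqrt m}+2\sum_{j=1}^m|\xi_j|\Bigr)^2\le\frac{2|x|^2}m+8m\sum_{j=1}^m|\xi_j|^2.
\]
The analogous bound holds for $\sigma_y$. Using~\eqref{eq:grad}, we obtain
\[
\tfrac{\sqrt m}3|h(v)|\le\tfrac m2(\sigma_x^2+\sigma_y^2)\le|v|^2+12m^2g(v).
\]
Thus $Q\succeq I$.

\emph{Step 4: a locally positive certificate.} Let $\Phi$ be the linear map that sends $(u,w)\in\R^m\times\R^m$ to the vector $v$ with
\[
x_{pq}=u_p,\quad y_{pq}=w_q,\quad z_{pq}=u_p+w_q.
\]
Then $g(\Phi(u,w))=0$ and $h(\Phi(u,w))=u^\ast Hw$. Put $\rho=90/\sqrt m$ and
\[
X=\Phi Y\Phi^\ast,\qquad Y=\begin{pmatrix}I&\rho H\\\rho H^\ast&I\end{pmatrix}.
\]
Any $s$ coordinates of $\Phi(u,w)$ depend on at most $s$ entries of $u$ and at most $s$ entries of $w$. The principal submatrix of $Y$ on these entries is positive semidefinite, because $\rho\|H'\|_2\le1$ by~\eqref{eq:H}. So $X$ is $s$-locally positive.

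The diagonal entries of $X$ equal $1$ at the $2m(m+1)$ midpoints and $2+2\rho H_{pq}\in[0,4]$ at the $m^2$ centres. Hence $\tr X\le7m^2$, and
\[
\tr(QX)=2\tr X-30\|H\|_F^2\le-m^2.
\]
Each variable occurs in at most three of the squares in $g$, so $Q_{ii}\le36m^2+2\le37m^2$. It follows that $\tr(Q(0)X)\le259m^4$.

Finally, put $\theta=1+1/(260m^2)$ and $A=-Q(1/\theta)$. The matrix $A(\theta)=-Q$ is diagonally stable, with $P=I$. On the other hand, $-\theta A=Q+(\theta-1)Q(0)$, so
\[
\theta\tr(AX)\ge m^2-\tfrac{259}{260}m^2>0.
\]
Proposition~\ref{p:wit} completes the proof, with $c_0=10^{-14}/260$.\hfill$\blacksquare$
\end{document}
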